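# Matched Control Protocols Can Double the Convergence Exponent of Distributed Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of observable linear Gaussian subsystems, with nonsingular covariances, which are coupled through their noisy measurements and start from correlated states. Marelli, Zamani and Fu gave a distributed filter for such networks whose gap to the centralized Kalman filter decays exponentially. We ask whether a node can do better with the same measurements, and show that the coupling gains decide the answer. Let $H=\mathrm{diag}(H_i)$ be the steady-state error matrix of the local filters. Under a rank condition involving the initial covariance, their filter has the optimal order $\|H_i^k\|$ at node $i$ for almost all gains. Suppose instead that the gains solve an explicit system of linear equations, and that the network is detectable from the neighborhood of the node. Then the closed loop fuses the remote data by itself. The neighborhood's measurements yield the centralized smoothed estimate of the node's whole trajectory, and the optimal gap is $O(\|H_i^k\|\|H^k\|)$. For identical scalar subsystems satisfying the rank condition, this doubles the exponent, and messages of unlimited size moving one hop per sample cannot improve the order. Finally, for fully measured subsystems whose initial states form a Markov random field with fixed spectral bounds, we give a protocol with memory whose guarantees do not depend on the network size. For identical scalar subsystems, it comes arbitrarily close to the best worst-case exponent of all one-hop schemes.

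## 1. Introduction

In formation control, clock synchronization and other multi-agent tasks, each subsystem computes its input from noisy measurements broadcast by its neighbors. Marelli, Zamani and Fu [1] proposed a simple state estimator for such networks. Each node runs the Kalman filter of its own subsystem and regards the received measurements as known inputs. They showed that this filter equals the centralized one when the initial states are uncorrelated, and approaches it exponentially fast otherwise.

The coupling gains cancel from the errors of both filters. Yet the coupling carries information, because a neighbor's state is driven by measurements taken farther away. In fact, [1, Eq. (14)] defines the local estimate as the conditional mean given the measurements of the neighborhood. For correlated initial states, this is in general not what the recursion of [1] computes. We ask how fast this conditional mean approaches the centralized estimate, and whether the control protocol can make it faster.

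Work on distributed estimation usually assigns data fusion to dedicated messages. Examples are the decompositions of the Kalman filter in [2, 3], partition-based filters [4], Gaussian belief propagation [5], and the recovery of the optimal delayed estimate on trees [6]. Li et al. [7] find, at high signal-to-noise ratio, the best error exponent for a noise-free plant observed through coded Gaussian links. Two other lines of work are closer to ours. Sundaram and Hadjicostis [8] show that almost any noisy linear iteration lets a node form unbiased estimates of linear functions of the initial values. We require instead that nothing be lost with respect to a fusion center, and this singles out exceptional gains. Arbelaiz et al. [9] give a matching condition under which the steady-state Kalman gain of a spatially invariant system is decentralized; see [10] for a control counterpart. In our setting the steady-state gain is always decentralized, and the relevant condition ties the protocol to the initial covariance. To our knowledge, this condition and its effect have not been studied.

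For observable subsystems with nonsingular covariances, we prove the following.

- **Rates.** Under a rank condition, the filter of [1] has the optimal order for almost all gains (Corollary 8). The gains that we call *matched* remove the leading term of the gap, provided that the node detects the network (Theorem 7). For identical scalar subsystems under these two conditions, the exponent takes only two values, one twice the other. The larger one is also the limit for one-hop message passing (Corollary 10).
- **Sufficiency.** Under the same detectability condition, the gains are matched exactly when remote measurements add nothing to the node's smoothed estimates (Theorem 11).
- **Structure.** We classify the protocols that are matched at all nodes, for identical scalar subsystems on undirected graphs without cycles of length three or four, under two nondegeneracy conditions (Theorem 12). We also treat identical vector subsystems with invertible dynamics and a common initial offset, and give an obstruction for heterogeneous networks.
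- **Large networks.** For fully measured subsystems and Markov random field priors with fixed spectral bounds, we construct a protocol with size-independent guarantees. For identical scalar subsystems, we prove a matching lower bound on the exponential rate, valid for all one-hop schemes (Theorem 16).

By comparison, [1, Theorem 8] gives an upper bound only, and it does not depend on the gains.

Several of our tools are classical. Lemma 3 is a closed-loop form of the formulas for changing the initial condition of a Kalman filter [11, 12]. Lemma 17 uses the two-sided innovations of interpolation theory [13]. The protocol of Section 5.6 combines the heavy-ball iteration [14] with the geometric scaling used in feedback coding [15, 16]. The lower bound there uses a propagation-delay argument, as in [17].

Section 2 states the model, and Section 3 gives a representation of the centralized filter. Section 4 introduces matched protocols and the associated filter. Section 5 contains the main results, Section 6 an example, and Section 7 the conclusions.

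## 2. System Description

We consider $N$ subsystems
$$x^{(i)}_{k+1}=A_ix^{(i)}_k+z^{(i)}_k+w^{(i)}_k,\qquad y^{(i)}_k=C_ix^{(i)}_k+v^{(i)}_k,\tag{1}$$
with $x_k^{(i)}\in\mathbb R^{n_i}$ and $n=\sum_in_i$. They are coupled by the protocol
$$z^{(i)}_k=\sum_{j\in\mathcal N_i}L_{ij}y^{(j)}_k.\tag{2}$$
The set $\mathcal N_i$ consists of $i$ and its in-neighbors in a fixed directed graph. The other nodes are *remote* from $i$. A block matrix $X$ is *local* if $X_{ij}=0$ whenever $j$ is remote from $i$. Any local $L$ is allowed.

Signals without a superscript are stacked over the nodes, and $A=\mathrm{diag}(A_i)$, with the same convention for other block diagonal matrices. The vectors $x_0\sim\mathcal N(0,P)$, $w^{(i)}_k\sim\mathcal N(0,Q_i)$ and $v^{(i)}_k\sim\mathcal N(0,R_i)$ are mutually independent. Under (2),
$$x_{k+1}=\tilde Ax_k+w_k+Lv_k,\qquad \tilde A=A+LC.$$

**Standing assumption.** The matrices $P,Q,R$ are positive definite, and each pair $(A_i,C_i)$ is observable.

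**Remark 1.** The rate bounds of [1] involve the inverses of $P$, $Q$, $R$ and $C^\top R^{-1}C$. The existence of these inverses implies our assumption.

Let $Y_k=\{y_0,\dots,y_k\}$, and let $Y^{(i)}_k$ be the part of $Y_k$ measured in $\mathcal N_i$. Node $i$ *detects the network* if $\tilde A$ is detectable from the block rows of $C$ indexed by $\mathcal N_i$. This holds, in particular, if $\tilde A$ is stable. By *identical scalar subsystems* we mean that all $n_i=1$, $A=aI$ with $a\ne0$, $C=I$, and $Q,R$ are multiples of $I$. In that case we identify multiples of $I$ with scalars.

We write $\|\xi\|_2=(\mathcal E\|\xi\|^2)^{1/2}$ for a random vector $\xi$, and $\rho(\cdot)$ for the spectral radius. The notation $\alpha_k\lesssim\beta_k$ means that $\alpha_k\le c\beta_k$ for some constant $c$ and all large $k$. We write $\asymp$ when this holds in both directions.

Our benchmark is the following class of algorithms.

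**Definition 2.** In a *one-hop scheme*, at each step $k$ every node takes its measurement, and then all nodes simultaneously send arbitrary functions of their data to their out-neighbors. Node $i$ then chooses $z^{(i)}_k$ and an estimate of $x^{(i)}_{k+1}$ as square integrable functions of all it has measured and received.

## 3. Centralized Kalman Filter

As in [1, Theorem 8], we compare one-step predictions. Let $\hat x_k=\mathcal E(x_k|Y_{k-1})$.

Let $\Sigma=\mathrm{diag}(\Sigma_i)$ be the stabilizing solution of the Riccati equation of the uncoupled subsystems [18, Ch. 4]. Thus
$$\begin{gathered}S=C\Sigma C^\top+R,\qquad K=A\Sigma C^\top S^{-1},\qquad H=A-KC,\\ \Sigma=H\Sigma H^\top+Q+KRK^\top,\qquad\rho(H)<1.\end{gathered}$$
By observability, $J=\sum_{t\ge0}(CH^t)^\top S^{-1}CH^t$ is positive definite. Define the block diagonal matrices
$$F=J^{-1}H^\top J,\quad G=J^{-1}C^\top S^{-1},\quad B=G-FK,\quad\Lambda=J^{-1}-\Sigma.$$
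Then $F^tG=J^{-1}(CH^t)^\top S^{-1}$, and the definition of $J$ gives
$$\sum_{t\ge0}F^tGCH^t=I,\qquad GC+FH=I,\qquad BC+FA=I.\tag{3}$$
For identical scalar subsystems, $H=F=\lambda I$ with $\lambda=aR/S\neq0$.

Each node can compute its own block of the recursions
$$\bar x_{k+1}=H\bar x_k+Ky_k+z_k,\qquad m_{k+1}=m_k+F^k(By_k-Fz_k),$$
started at zero. The signals $e_k=x_k-\bar x_k$ and $\nu_k=y_k-C\bar x_k$ satisfy
$$e_{k+1}=He_k+w_k-Kv_k,\qquad\nu_k=Ce_k+v_k,\qquad e_0=x_0.\tag{4}$$
In particular, they do not depend on the inputs.

**Lemma 3.** *Let each $z_k$ be any square integrable function of $Y_k$. Then $\Lambda>0$. With*
$$Z=P+\Lambda,\qquad M=(P-\Sigma)Z^{-1}=I-J^{-1}Z^{-1},$$
*we have*
$$\hat x_k=\bar x_k+H^kM\,(m_k+F^k\hat x_k).\tag{5}$$
*Moreover, $m_k+F^kx_k$ converges in mean square to*
$$m=x_0+\sum_{t\ge0}F^t(Bv_t+Fw_t)=\sum_{t\ge0}F^tG\nu_t,\tag{6}$$
*and*
$$\mathcal E(m|Y_{k-1})=m_k+F^k\hat x_k,\qquad\mathcal E(x_0|Y_\infty)=PZ^{-1}m.\tag{7}$$

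*Proof.* Step 1) By (3), the increments of $m_k+F^kx_k$ are $F^k(Bv_k+Fw_k)$, and those of $m_k+F^k\bar x_k$ are $F^kG\nu_k$. The two sequences differ by $F^ke_k\to0$, which proves (6). The first identity in (7) follows because $v_t,w_t$ are independent of $Y_{k-1}$ for $t\ge k$.

Step 2) If $P=\Sigma$, then (4) describes the stationary Kalman predictor. Hence $\nu$ is white with covariance $S$, and $e_k$ is uncorrelated with $\nu_s$ for $s<k$. The coefficients of $x_0$ in $e_k$ and $\nu_s$ are $H^k$ and $CH^s$. For general $P$, therefore,
$$\begin{aligned}\mathcal E(\nu_t\nu_s^\top)&=\delta_{ts}S+CH^t(P-\Sigma)(CH^s)^\top,\\ \mathcal E(e_k\nu_s^\top)&=H^k(P-\Sigma)(CH^s)^\top,\qquad s<k.\end{aligned}$$
By (3) and (6), $\mathcal E(m\nu_s^\top)=Z(CH^s)^\top$ and $\mathcal E(mm^\top)=Z$. So $\Lambda$ is the covariance of $m-x_0$, and $\Lambda\ge BRB^\top+FQF^\top$. The last matrix is positive definite because $BC+FA=I$.

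Step 3) By Step 2, $e_k-H^kMm$ is uncorrelated with $\nu_s$ for $s<k$. Since $\mathcal E(x_0\nu_s^\top)=P(CH^s)^\top$, the vector $x_0-PZ^{-1}m$ is uncorrelated with every $\nu_s$. These vectors are jointly Gaussian, and $Y_s$ and $(\nu_0,\dots,\nu_s)$ determine each other. This gives (5) and the second identity in (7). ∎

Until Section 5.6, the input is given by (2). Then
$$m_k=\sum_{t<k}F^t\Theta y_t,\qquad\Theta=B-FL,\qquad\Theta C=I-F\tilde A,\tag{8}$$
and $\Theta$ is local. The next lemma gives the weights that the centralized filter puts on remote measurements.

**Lemma 4.** *Suppose that $I-MF^kH^k$ is invertible, as it is for large $k$, and let $M_k=(I-MF^kH^k)^{-1}M$. For $t<k$ and $j$ remote from $i$, the coefficient of $y^{(j)}_t$ in $\hat x^{(i)}_k$ is*
$$H_i^k\Big[M_k\big(F^t\Theta+F^kH^{k-1-t}(K+L)\big)\Big]_{ij}.\tag{9}$$

*Proof.* Let $\theta=M(m_k+F^k\hat x_k)$. Substituting $\hat x_k=\bar x_k+H^k\theta$ gives $\theta=M_k(m_k+F^k\bar x_k)$. Now use (8) and $\bar x_k=\sum_{t<k}H^{k-1-t}(K+L)y_t$, whose coefficients are local. ∎

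## 4. Distributed Kalman Filter

In predictor form, the filter of [1] is
$$\hat x^\star_{k+1}=A\hat x^\star_k+z_k+K^\star_k(y_k-C\hat x^\star_k),\qquad \hat x_0^\star=0.$$
Here $K_k^\star$ is block diagonal, and its $i$-th block is the Kalman predictor gain of the isolated subsystem with initial covariance $P_{ii}$.

Fix a node $i$, and let $\Pi_k$ denote conditional expectation given $Y^{(i)}_{k-1}$. We compare the gaps
$$g^\star_k=\|\hat x^{(i)}_k-\hat x^{\star(i)}_k\|_2,\qquad g_k=\|\hat x^{(i)}_k-\Pi_kx^{(i)}_k\|_2.$$
Their squares are the excess mean square errors over the centralized filter. No estimator based on $Y^{(i)}_{k-1}$ has a gap below $g_k$. In particular, $g_k\le g_k^\star$.

**Definition 5.** The gain $L$ is *matched at node $i$* if
$$\big[(P+\Lambda)^{-1}F^t(B-FL)\big]_{ij}=0\tag{10}$$
for all $j$ remote from $i$ and all $0\le t<n$.

This is a system of linear equations for $L$. By the Cayley–Hamilton theorem, it implies (10) for every $t\ge0$.

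Let $W_t=MF^t\Theta$. Let $D_i$ be the matrix formed by placing side by side the blocks $[W_t]_{ij}$ with $j$ remote and $t<n$ (zero if there are none). These blocks equal $-J_i^{-1}[Z^{-1}F^t\Theta]_{ij}$. Hence $L$ is matched at $i$ if and only if $D_i=0$.

We propose the filter
$$\check x^{(i)}_k=\bar x^{(i)}_k+H_i^k\sum_{t<k}\sum_{j\in\mathcal N_i}[W_t]_{ij}\,y^{(j)}_t.\tag{11}$$
It adds one accumulator of dimension $n_i$ to the steady-state local filter, and uses the same transmissions as [1]. Its gains are computed offline from the network model.

## 5. Optimality analysis

We first determine the order of $g_k$ and compare it with one-hop schemes. We then interpret matching, study when it is possible, and turn to large networks.

### 5.1. Convergence of the best local estimate

**Lemma 6.** *The gap $g_k^\star$ does not depend on $L$, and $g_k^\star\lesssim\|H_i^k\|$.*

*Proof.* The difference $\xi_k=\hat x^\star_k-\bar x_k$ obeys $\xi_{k+1}=(A-K^\star_kC)\xi_k+(K^\star_k-K)\nu_k$. So it does not depend on $L$. Taking $L=0$ shows that $\xi^{(i)}_k=\mathcal E(e^{(i)}_k|\nu^{(i)}_0,\dots,\nu^{(i)}_{k-1})$. This is an orthogonal projection of $\hat x^{(i)}_k-\bar x^{(i)}_k=\mathcal E(e^{(i)}_k|\nu_0,\dots,\nu_{k-1})$, which does not depend on $L$ either. By (5) and (7),
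$$g_k^\star\le\|\hat x^{(i)}_k-\bar x^{(i)}_k\|_2\le\|H_i^k\|\,\|M\|\,\|m\|_2.\qquad∎$$

The following theorem determines $g_k$ up to a second-order term.

**Theorem 7.** *For every local $L$,*
$$\|H_i^kD_i\|\lesssim g_k+\|H_i^k\|\|H^k\|.\tag{12}$$
*If node $i$ detects the network, then also*
$$g_k\lesssim\|H_i^kD_i\|+\|H_i^k\|\|H^k\|.\tag{13}$$
*If $\tilde A$ is stable and $L$ is matched at $i$, then the filter (11) satisfies*
$$\|\hat x^{(i)}_k-\check x^{(i)}_k\|_2\lesssim\|H_i^k\|\|H^k\|.$$

*Proof.* Step 1) We have $\|F^k\|\lesssim\|H^k\|$ and $\|M_k-M\|\lesssim\|H^k\|^2$. For $t<n$, the coefficient (9) is therefore $H_i^k([W_t]_{ij}+O(\|H^k\|))$. Lemma 17, applied to the remote measurements taken at times $t<n$, gives (12).

Step 2) By (5) and (8),
$$\hat x^{(i)}_k-\check x^{(i)}_k=\sum_{t<k}\sum_{j\notin\mathcal N_i}H_i^k[W_t]_{ij}\,y^{(j)}_t+H_i^k(MF^k\hat x_k)^{(i)}.\tag{14}$$
If $L$ is matched at $i$, the double sum vanishes. If $\tilde A$ is stable, $\|\hat x_k\|_2\le\|x_k\|_2$ is bounded. This proves the last claim.

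Step 3) If node $i$ detects the network, it can run a stable observer of the whole state. Hence $\|x_k-\Pi_kx_k\|_2$ is bounded. It follows that
$$\|\hat x_k-\Pi_k\hat x_k\|_2\le\|x_k-\Pi_kx_k\|_2\quad\text{and}\quad\|y_t-\Pi_ky_t\|_2\le\|y_t-C\Pi_tx_t\|_2$$
are bounded uniformly over $t<k$. Applying $I-\Pi_k$ to (14) gives
$$g_k\lesssim\sum_{t\ge0}\sum_{j\notin\mathcal N_i}\|H_i^k[W_t]_{ij}\|+\|H_i^k\|\|H^k\|.$$
By Cayley–Hamilton, the range of each of these blocks $[W_t]_{ij}$ lies in that of $D_i$. So each summand is at most $\|H_i^kD_i\|\|D_i^+\|\|W_t\|$, where $D_i^+$ is the pseudoinverse. Since $\sum_t\|W_t\|<\infty$, (13) follows. ∎

We say that the *rank condition* holds at $i$ if the blocks $[Z^{-1}]_{ij}$ with $j$ remote, placed side by side, have rank $n_i$. It does not involve $L$.

**Corollary 8.** *Let the rank condition hold at $i$. Then $g^\star_k\asymp\|H_i^k\|$ for every local $L$, and $g_k\asymp\|H_i^k\|$ for Lebesgue-almost every local $L$.*

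*Proof.* For $L=-K$ we have $\Theta=G$, so the remote blocks of $W_t$ are $-J_i^{-1}[Z^{-1}]_{ij}F_j^tG_j$. By (3), each pair $(F_j,G_j)$ is controllable. Hence $D_i$ has full row rank for this $L$. Thus $\det(D_iD_i^\top)$ is a nonzero polynomial in $L$. Wherever it does not vanish, (12) and Lemma 6 give
$$\|H_i^k\|\lesssim g_k\le g_k^\star\lesssim\|H_i^k\|.$$
Finally, $g_k^\star$ is the same for all $L$. ∎

Matching is therefore exceptional. However, its benefit is lost gradually. Since $W_t$ is affine in $L$, (14) shows that near a stable matched gain $L_0$ the gap of (11) is $O\big(\|H_i^k\|(\|L-L_0\|+\|H^k\|)\big)$.

### 5.2. Comparison with message passing

Suppose that the nodes keep the protocol (2) but exchange arbitrary messages as in Definition 2. Node $i$ still cannot use the latest remote measurement. This alone limits the rate.

**Proposition 9.** *Let $j$ be remote from $i$, with $\rho(H_i)\rho(H_j)>0$. Let $f$ and $h$ be left (row) eigenvectors of $H_i$ and $H_j$ for eigenvalues of maximal modulus, and suppose that $fM_{ij}J_j^{-1}h^\top\ne0$. Then there is $c>0$ such that every sufficiently late window of $n_j$ consecutive steps contains a $k$ with*
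$$\|\hat x^{(i)}_k-\phi\|_2\ge c\,\big(\rho(H_i)\rho(H_j)\big)^k$$
*for all functions $\phi$ of $Y_{k-1}\setminus\{y^{(j)}_{k-1}\}$.*

*Proof.* Since $\Theta+F(K+L)=G$, the coefficient (9) of $y^{(j)}_{k-1}$ is
$$\Omega=H_i^k[M_k]_{ij}J_j^{-1}(C_jH_j^{k-1})^\top S_j^{-1}.$$
Let $\omega=(fM_{ij}J_j^{-1})^\top$. As $M_k\to M$ exponentially fast,
$$\|f\Omega S_j\|=\rho(H_i)^k\big(\|C_jH_j^{k-1}\omega\|+o(\rho(H_j)^k)\big).$$
Since $h\omega\ne0$, we have $\|H_j^k\omega\|\gtrsim\rho(H_j)^k$. Observability gives $\max_{0\le s<n_j}\|C_jH_j^{k+s}\omega\|\gtrsim\|H_j^k\omega\|$. Lemma 17 completes the proof. ∎

For identical scalar subsystems, the rank condition says that $[Z^{-1}]_{ij}\ne0$ for some remote $j$. This is also the hypothesis of Proposition 9. Combining the results above gives a dichotomy.

**Corollary 10.** *Let the subsystems be identical and scalar, and let the rank condition hold at $i$. Then $g_k^\star\asymp|\lambda|^k$, and the following hold.*

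1. *If $L$ is not matched at $i$, then $g_k\asymp|\lambda|^k$.*
2. *If $L$ is matched at $i$ and node $i$ detects the network, then $g_k\asymp|\lambda|^{2k}$. No one-hop scheme using the protocol (2) has a gap of smaller order.*

### 5.3. Sufficiency of the neighbors' measurements

Matching also has an exact statistical meaning.

**Theorem 11.** *If node $i$ detects the network, the following are equivalent.*

1. *$L$ is matched at $i$.*
2. *$\mathcal E(x^{(i)}_0|Y^{(i)}_\infty)=\mathcal E(x^{(i)}_0|Y_\infty)$.*
3. *$\mathcal E(x^{(i)}_t|Y^{(i)}_\infty)=\mathcal E(x^{(i)}_t|Y_\infty)$ for all $t\ge0$.*

*Proof.* Call a random vector *available* if it is a function of $Y^{(i)}_\infty$. The processes $\bar x^{(i)}$ and $\nu^{(i)}$ are available, and so is $m^{(i)}$ by (6). From (7),
$$\mathcal E(x^{(i)}_0|Y_\infty)=m^{(i)}-\Lambda_i(Z^{-1}m)^{(i)}.$$
Since $\Lambda_i>0$, statement 2 says that $(Z^{-1}m)^{(i)}$ is available.

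Step 1) Suppose that 1 holds. Then $(Z^{-1}m_k)^{(i)}$ is available by (8). As $\|x_k-\Pi_kx_k\|_2$ is bounded, $m$ is the limit of $m_k+F^k\Pi_kx_k$. Hence 2 holds.

Step 2) Suppose that 2 holds. Let $\zeta_t$ be as in the proof of Lemma 17. For remote $j$, $\zeta^{(j)}_t$ is independent of every available vector. By (6), $\mathcal E(m\zeta_t^\top)=F^t\Theta$. Hence $[Z^{-1}F^t\Theta]_{ij}=0$, which is 1.

Step 3) By (4), the processes $(e^{(j)},\nu^{(j)})$ are conditionally independent given $x_0$, and the conditional law of the $i$-th depends only on $x_0^{(i)}$. Thus
$$\mathcal E(e^{(i)}_t|x_0,Y_\infty)=\mathcal E(e^{(i)}_t|x^{(i)}_0,\nu^{(i)}).$$
By Gaussianity, this is a linear function of $x_0^{(i)}$ plus an available vector. Conditioning on $Y_\infty$ and adding $\bar x_t^{(i)}$ shows that 2 implies 3. The converse is immediate. ∎

### 5.4. The case when the subsystems are identical

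For identical scalar subsystems, $\Theta=I-\lambda\tilde A$. The gain is matched at every node exactly when $Z^{-1}\Theta$ is local. On graphs without short cycles, this condition is rigid.

**Theorem 12.** *Let the subsystems be identical and scalar. Let the graph be undirected and connected, without cycles of length three or four. Suppose that $L_{ij}\ne0$ on every edge and that $1/\lambda$ is not an eigenvalue of $\tilde A$. Then $L$ is matched at every node if and only if*
$$(P+\Lambda)^{-1}=\Delta_1+\Delta_2(I-\lambda\tilde A)^{-1}\tag{15}$$
*for some diagonal matrices $\Delta_1,\Delta_2$. In that case, unless $P$ is diagonal, $\Delta_2$ is invertible and $\Delta_2L$ is symmetric.*

*Proof.* If (15) holds, then $Z^{-1}\Theta=\Delta_1\Theta+\Delta_2$ is local.

Conversely, let $X=Z^{-1}\Theta$ be local. The matrix $\Theta^\top X$ is symmetric. Let $j,l$ be distinct nodes adjacent to $i$. The assumption on cycles gives $\mathcal N_j\cap\mathcal N_l=\{i\}$. Comparing the entries $(j,l)$ and $(l,j)$ of $\Theta^\top X$, we get
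$$\Theta_{ij}X_{il}=\Theta_{il}X_{ij}.$$
Since $\Theta_{ij}=-\lambda L_{ij}\ne0$, the ratio $X_{ij}/\Theta_{ij}$ is the same for all $j$ adjacent to $i$. Take it as the $i$-th entry of $\Delta_1$. Then $\Delta_2=X-\Delta_1\Theta$ is diagonal, and (15) follows.

Finally, under (15), $\Theta^\top\Delta_2=\Theta^\top(Z^{-1}-\Delta_1)\Theta$ is symmetric. Hence so is $\Delta_2L$. By connectedness, $\Delta_2$ is then zero or invertible. If it is zero, $P$ is diagonal. ∎

An important family of matched protocols exists on every graph. Suppose that $P^{-1}$ is local, so that $x_0$ is a Markov random field. Put
$$T=I+\Lambda P^{-1}.$$
For general subsystems, $T$ is local and $Z=TP$. Hence
$$Z^{-1}T=P^{-1},\qquad PZ^{-1}=T^{-1},\qquad MT=I-\Sigma P^{-1}.\tag{16}$$

**Proposition 13.** *Let the subsystems be identical and scalar, and let $P^{-1}$ be local. For every $\eta\in\mathbb R$, the gain*
$$L=\lambda^{-1}(I-\eta T)-aI$$
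*is matched at every node. It is stabilizing for some $\eta$ if and only if $(\kappa-1)/(\kappa+1)<|\lambda|$, where $\kappa$ is the condition number of $T$. Whenever $\rho(\tilde A)<1/|\lambda|$,*
$$\mathcal E(x^{(i)}_0|Y_\infty)=\eta\sum_{t\ge0}\lambda^ty^{(i)}_t.\tag{17}$$

*Proof.* Here $\Theta=\eta T$, so $Z^{-1}\Theta=\eta P^{-1}$ is local. The stability claim follows from $\min_\eta\rho(I-\eta T)=(\kappa-1)/(\kappa+1)$. If $\rho(\tilde A)<1/|\lambda|$, then $\lambda^kx_k\to0$, so $m=\eta T\sum_t\lambda^ty_t$. Now use (7) and (16). ∎

Thus each node obtains the centralized estimate of its initial state by discounting its own measurements.

We next treat vector subsystems whose initial states share a common random offset.

**Proposition 14.** *Let the subsystems be identical with $A_1$ invertible, and let $P=I_N\otimes P_1+\mathbf 1\mathbf 1^\top\otimes P_2$ with $P_1,P_2>0$.*

1. *$L$ is matched at $i$ if and only if $\sum_lL_{lj}=F_1^{-1}B_1$ for every $j$ remote from $i$.*
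2. *If $i$ can be reached from every node, some local $L$ is matched at $i$ and makes $\tilde A$ stable.*
3. *If every node is remote from some node, then every $L$ that is matched at all nodes has $\rho(\tilde A)>1$.*

*Proof.* The matrix $H_1=A_1(I+\Sigma_1C_1^\top R_1^{-1}C_1)^{-1}$ is invertible, and hence so is $F_1$. With $Z_1=P_1+\Lambda_1$,
$$Z^{-1}=I_N\otimes Z_1^{-1}-\mathbf 1\mathbf 1^\top\otimes X,\qquad X=\tfrac1N\big(Z_1^{-1}-(Z_1+NP_2)^{-1}\big)>0.$$
The left side of (10) is therefore $-XF_1^t(B_1-F_1\sum_lL_{lj})$. This proves 1.

For 2, take a spanning tree directed toward $i$. Put the gain $F_1^{-1}G_1$ on its edges, $-K_1$ on the diagonal, and zero elsewhere. The column sums are as required, and $\tilde A$ is block triangular, after reordering, with diagonal blocks $H_1$.

In case 3, $E\Theta=0$ for $E=\mathbf 1^\top\otimes I$. Then (8) gives $E\tilde A=F_1^{-1}E$. So $\tilde A$ has the reciprocals of the eigenvalues of $H_1$ among its eigenvalues. ∎

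Since $X>0$, the rank condition holds at every node that has a remote node. So does the hypothesis of Proposition 9, with $h=\bar f$. At such a node, the gain in item 2 doubles the exponent, and one-hop messages cannot raise it further.

### 5.5. The case when the subsystems are different

Matching requires a node to share filter poles with a node that it drives, unless its own loop is unstable.

**Proposition 15.** *Let $j$ be remote from $i$, with $[Z^{-1}]_{ij}\ne0$ and $\rho(A_j+L_{jj}C_j)\le1$. Suppose that $H_j$ has no eigenvalue in common with any $H_l$ such that $l\ne j$ and $L_{lj}\ne0$. Then $L$ is not matched at $i$.*

*Proof.* Choose a polynomial $\chi$ with $\chi(F_j)=I$ and $\chi(F_l)=0$ for all such $l$. Let $X=[Z^{-1}]_{ij}$. If $L$ were matched, then for all $t$,
$$0=[Z^{-1}\chi(F)F^t\Theta]_{ij}=XF_j^t\Theta_{jj}.$$
Multiplying by $C_j$ and using (8) gives $XF_j^t=XF_j^{t+1}\tilde A_{jj}$. Hence $X=XF_j^t\tilde A_{jj}^t\to0$, a contradiction. ∎

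### 5.6. The case when the network is large

The constants above depend on the network. We now allow protocols with memory and seek bounds that are uniform in $N$.

Fix a finite list of subsystems with $C_i=I$. This also covers any $C_i$ of full column rank, because replacing $y^{(i)}_k$ by the weighted least-squares estimate of $x_k^{(i)}$ discards only independent noise. Fix $0<\pi_1<\pi_2$. A network is *admissible* if its subsystems come from the list, $P^{-1}$ is local, and $\pi_1I\le P^{-1}\le\pi_2I$.

Let $\bar\rho$ be the largest $\rho(H_i)$ over the list. Let $\ell_1$ and $\ell_2$ be the smallest and largest eigenvalues of the matrices $\Lambda_i$ over the list. Put $\tau_1=1+\ell_1\pi_1$, $\tau_2=1+\ell_2\pi_2$, and
$$q=\frac{\sqrt{\tau_2}-\sqrt{\tau_1}}{\sqrt{\tau_2}+\sqrt{\tau_1}},\qquad\eta=\frac4{(\sqrt{\tau_1}+\sqrt{\tau_2})^2},\qquad V=\frac{(1+q^2)I-\eta T}{2q}.$$
For a parameter $\gamma$, let $\beta=q/\gamma$. Replace (2) and (11) by
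$$z_k=(2\beta V-A)y_k-\beta^2y_{k-1}+\gamma^{-1}(\gamma^{-k}F^k-I)r_k,\tag{18}$$
$$\check x_k=\bar x_k+\eta H^k(I-\Sigma P^{-1})u_k,\tag{19}$$
where
$$r_k=y_k-Ay_{k-1}-z_{k-1},\qquad u_k=\sum_{t<k}\gamma^ty_t,$$
and signals with negative index are zero. Only measurements are transmitted, and only to neighbors.

**Theorem 16.**

1. *Let $\max\{\bar\rho,q\}<\gamma<1$. There is a constant $c$ such that, in every admissible network, (18)–(19) satisfy*
$$\|x^{(i)}_k\|_2+\|z^{(i)}_k\|_2\le c,\qquad\|\hat x^{(i)}_k-\check x^{(i)}_k\|_2\le c\,\|H_i^k\|\,|\gamma|^k$$
*for all $i$ and $k$.*
2. *For identical scalar subsystems with $q<|\lambda|$, the same holds with $\gamma=\lambda$. The last term of (18) then vanishes, so the protocol is time invariant.*
3. *For identical scalar subsystems, there is $c'>0$ with the following property. For all $k\ge1$ and $N\ge2k+2$, there is an admissible ring of $N$ nodes on which the estimate $\phi$ of $x_k^{(i)}$ produced by any one-hop scheme satisfies*
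$$\|\hat x^{(i)}_k-\phi\|_2\ge c'\big(|\lambda|\max\{|\lambda|,q\}\big)^k.$$

*Proof.* We use the norm $|\xi|_*=\|\mathcal E(\xi\xi^\top)\|^{1/2}$. It satisfies $|X\xi|_*\le\|X\||\xi|_*$ and $\|\xi^{(i)}\|_2\le\sqrt{n_i}\,|\xi|_*$, and conditional expectation does not increase it. All bounds below are uniform over admissible networks.

Step 1) In cases 1 and 2, $|\beta|<1$ and $\gamma^{-k}F^k$ is bounded. Also $r_0=x_0+v_0$, and $r_k=w_{k-1}+v_k-Av_{k-1}$ for $k\ge1$, so $|r_k|_*$ is bounded. Since $y_{k+1}=Ay_k+z_k+r_{k+1}$,
$$y_k-2\beta Vy_{k-1}+\beta^2y_{k-2}=b_k,\tag{20}$$
where $b_0=r_0$ and $b_{k+1}=r_{k+1}+\gamma^{-1}(\gamma^{-k}F^k-I)r_k$. Thus
$$y_k=\sum_{t\le k}\beta^tU_t(V)\,b_{k-t},$$
with $U_t$ the Chebyshev polynomials of the second kind.

The matrix $P^{-1/2}TP^{1/2}$ is symmetric with spectrum in $[\tau_1,\tau_2]$. Since $\eta\tau_1=(1-q)^2$ and $\eta\tau_2=(1+q)^2$, the spectrum of $V$ lies in $[-1,1]$. Therefore $\|U_t(V)\|\le(t+1)\sqrt{\pi_2/\pi_1}$. Hence $|y_k|_*$ is bounded, and so are $|x_k|_*$, $|\hat x_k|_*$ and $|z_k|_*$.

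Step 2) Multiply (20) at time $t$ by $\gamma^t$ and sum over $t\le k$. The left side becomes $u_{k+1}-2qVu_k+q^2u_{k-1}$, so
$$\eta Tu_k+\gamma^ky_k-q^2\gamma^{k-1}y_{k-1}=\sum_{t<k}F^tr_t+\gamma^kr_k.$$
On the other hand, $B=I-FA$ by (3), and hence
$$m_k=\sum_{t<k}F^t(y_t-Fy_{t+1}+Fr_{t+1})=\sum_{t\le k}F^tr_t-F^ky_k.$$
It follows that $|m_k-\eta Tu_k|_*=O(|\gamma|^k)$. By (5) and (16),
$$\hat x_k-\check x_k=H^kM(m_k-\eta Tu_k+F^k\hat x_k).$$
Since $Z>P$, we have $\|M\|\le(\pi_1^{-1}+\|\Sigma\|)\pi_2$. This proves 1 and 2.

Step 3) Consider any one-hop scheme, and let $d(j,i)$ be the graph distance. The data of node $i$ at the end of step $k-1$ are a function of
$$\big\{\nu^{(j)}_t:\ t\le k-\max\{1,d(j,i)\}\big\}.$$
This follows by induction on $k$. Indeed, $y^{(l)}_k=\bar x^{(l)}_k+\nu^{(l)}_k$, node $l$ already knows $\bar x^{(l)}_k$, and each message crosses one edge.

Neither $\nu$ nor $\hat x_k-\bar x_k$ depends on the scheme. In the uncoupled network ($L=0$), $\nu^{(j)}_t$ is a function of $y^{(j)}_0,\dots,y^{(j)}_t$. So the gap of $\phi$ equals the gap of an estimator in the uncoupled network which does not use $y^{(j)}_t$ for $t>k-d(j,i)$. It remains to bound the coefficient of one such measurement.

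Step 4) Let $\mathcal A$ be the adjacency matrix of the ring, and take
$$P^{-1}=\tfrac12(\pi_1+\pi_2)I-\tfrac14(\pi_2-\pi_1)\mathcal A.$$
Put $\sigma=1-\lambda^{2k}$, $\Lambda'=(\sigma J)^{-1}-\Sigma$ and $T'=I+\Lambda'P^{-1}$. As $J^{-1}=(1-\lambda^2)S$, we have $\Lambda\le\Lambda'\le R$. The matrix $I-\lambda^{2k}M=\sigma(P+\Lambda')Z^{-1}$ is invertible, and
$$\sigma M_k=(P-\Sigma)(P+\Lambda')^{-1}=\Big(1+\frac\Sigma{\Lambda'}\Big)T'^{-1}-\frac\Sigma{\Lambda'}I.$$
Define $\tau_1',\tau_2',q'$ as before, with $\Lambda'$ in place of $\Lambda$. Then $q'\ge q$. The matrix $T'$ is circulant, and the reciprocal of its symbol is
$$\frac2{\tau_1'+\tau_2'-(\tau_2'-\tau_1')\cos\omega}=\frac1{\sqrt{\tau_1'\tau_2'}}\sum_{l\in\mathbb Z}q'^{\,|l|}e^{\mathrm il\omega}.$$
The entry $[T'^{-1}]_{ij}$ is the sum of these Fourier coefficients over $l\equiv i-j\pmod N$. For nodes at distance $d\ge1$, therefore,
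$$[M_k]_{ij}\ge[T'^{-1}]_{ij}\ge\frac{q^d}{1+R\pi_2}.$$

Step 5) With $L=0$, the coefficient (9) equals
$$\lambda^{k+t}[M_k]_{ij}\big(B+\lambda^{2(k-t)-1}K\big).$$
Here $\lambda K>0$. The Riccati equation reads $\Sigma=a\lambda\Sigma+Q$, so $B=1-a\lambda=Q/\Sigma>0$. Take $j$ at distance $d$ from $i$, with $2\le d\le k+1$, and $t=k+1-d$. Step 3 and Lemma 17 give
$$\|\hat x^{(i)}_k-\phi\|_2\ge\frac{B\sqrt R}{1+R\pi_2}\,|\lambda|^{2k+1-d}q^d.$$
The choices $d=2$ and $d=k+1$ prove 3. ∎

For identical scalar subsystems, the best rate that holds uniformly over admissible networks is thus $|\lambda|\max\{|\lambda|,q\}$. It can be approached by transmitting measurements alone, with states and inputs bounded in mean square. The number $q$ is a decay factor per hop, and $|\lambda|$ is the forgetting factor per sample. Uniform doubling of the exponent is possible when $q<|\lambda|$, and impossible for every one-hop scheme when $q>|\lambda|$.

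## 6. Example

Take three integrators on the path $1-2-3$, with $a=1$, $Q=1$ and $R=2$. Then $\Sigma=2$, $\lambda=1/2$, $J=1/3$ and $\Lambda=1$. Let $\mathcal L$ be the graph Laplacian and $P^{-1}=I+\mathcal L$. The nodes run the ordinary consensus protocol $L=-\epsilon\mathcal L$, with $0<\epsilon<2/3$. The only mode of $\tilde A$ that does not decay is $\mathbf 1$, so each node detects the network.

We have $T=2I+\mathcal L$, $Z^{-1}=I-T^{-1}$ and $\Theta=(I+\epsilon\mathcal L)/2$. Hence
$$[Z^{-1}]_{13}=-\frac1{30},\qquad[Z^{-1}\Theta]_{13}=\frac{2\epsilon-1}{60}.$$
Corollary 10 gives the following orders at node 1.

| Estimator | $\epsilon\ne1/2$ | $\epsilon=1/2$ |
|---|---|---|
| Filter of [1] | $2^{-k}$ | $2^{-k}$ |
| Best estimator using the same measurements | $2^{-k}$ | $4^{-k}$ |

For $\epsilon=1/2$, formula (17) becomes
$$\mathcal E(x^{(1)}_0|Y_\infty)=\frac14\sum_{t\ge0}2^{-t}y^{(1)}_t.$$

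## 7. Conclusion

The coupling gains do not affect the errors of the centralized filter or of the filter of [1], but they do affect what a node can learn from its neighbors. Under the rank and detectability conditions, generic gains leave the filter of [1] optimal in order, while matched gains make the neighbors' measurements sufficient for smoothing and remove the leading term of the gap. The improvement in filtering concerns the transient. It requires knowledge of the initial covariance, and uses design freedom that could otherwise serve the control objective. We have not classified the matched protocols on general graphs, and the lower bound of Theorem 16 is proved only for identical scalar subsystems.

## Appendix A. A lemma on omitted measurements

**Lemma 17.** *Consider (1)–(2). Let $\xi=\sum_{t<k}\sum_j\Omega_{tj}y^{(j)}_t$, and let $\mathcal T$ be a set of pairs $(t,j)$ with $t<k$. If $\phi$ is a square integrable function of the measurements $y^{(j)}_t$ with $(t,j)\notin\mathcal T$, then*
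$$\|\xi-\phi\|_2^2\ge\|R^{-1}+L^\top Q^{-1}L\|^{-1}\sum_{(t,j)\in\mathcal T}\|\Omega_{tj}\|_{\mathrm F}^2,$$
*where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.*

*Proof.* The sequence $\zeta_t=R^{-1}v_t-L^\top Q^{-1}w_t$ is white, with covariance $R^{-1}+L^\top Q^{-1}L$. It is uncorrelated with $x_0$ and with every $w_s+Lv_s$, and hence with every state. So $\mathcal E(y_s\zeta_t^\top)=\delta_{st}I$.

Let $\psi=\sum_{\mathcal T}\Omega_{tj}\zeta^{(j)}_t$ and $\mu=\sum_{\mathcal T}\|\Omega_{tj}\|^2_{\mathrm F}$. By Gaussianity, $\psi$ is independent of $\phi$. Therefore
$$\mathcal E\big(\psi^\top(\xi-\phi)\big)=\mu,\qquad\|\psi\|_2^2\le\|R^{-1}+L^\top Q^{-1}L\|\,\mu.$$
The Cauchy–Schwarz inequality gives the claim. ∎
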